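\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assume}{Assumption}
\newtheorem{define}{Definition}
\newcommand{\dist}{{\rm dist}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Square-Root Law for Scheduled\\ Matrix Weighted Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how many pairwise matrix weighted updates are needed to average vectors over a network. The links and weights may be scheduled in advance, the weights are symmetric with eigenvalues in $[0,1]$, and each agent stores no data other than its state. On a tree, a link with $s$ agents on its smaller side must be used $\Omega(s)$ times if the weights are scalar or commute. We prove that, in every state dimension $d\geq2$, noncommuting weights reach the exact average with $O(\sqrt{s})$ expected uses of each link, and that this order is optimal for every link. For an arbitrary connected graph on $n$ agents, we determine the optimal number of updates within a factor $O(\sqrt{\log n})$ from the sizes of its balls. The optimum is $\Theta(n^{3/2})$ on a path, $O(n\log n)$ on a square grid, and $\Theta(n)$ on a cubic grid and on a complete graph. Commuting weights need $\Omega(n^2)$, $\Omega(n^{3/2})$, $\Omega(n^{4/3})$ and $\Omega(n\log n)$ updates, respectively.
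\end{abstract}

\section{Introduction}

In a matrix weighted consensus algorithm, the difference between two neighboring state vectors is multiplied by a positive semidefinite matrix before it is fed back \cite{THM,Tran}. Such weights are usually supplied by the application, as in bearing-based localization \cite{ZZ}. Le-Phan, Trinh and Nguyen \cite{LTN} introduced a gossip version, in which one random pair of agents updates in each time slot. They proved convergence, bounded the $\epsilon$-consensus time, and proposed optimizing the step sizes and selection probabilities as future work. Behind that proposal lies a basic question. How fast can their update rule be made, and do matrix weights allow anything that scalar weights do not?

For scalar weights much is known. Boyd et al.\ \cite{Boyd} optimized the selection probabilities by semidefinite programming. On a square grid with $n$ agents, the optimized algorithm still needs order $n^2$ updates. Geographic gossip \cite{Dimakis} routes values to distant partners and uses order $n^{3/2}$ messages for a fixed accuracy. Path averaging \cite{Benezit} uses order $n$ messages, but gives up the pairwise rule, since a packet accumulates a sum along its route. Ko and Gao \cite{KoGao,Ko} kept the pairwise rule and allowed both the order of the links and the scalar weights to be planned. In that model exact averaging is possible on every connected graph, and it requires $\Omega(n\log n)$ updates even on a complete graph. Shi et al.\ \cite{Shi} characterized finite-time convergence for the weight $1/2$. Of course, agents that can store and forward arbitrary partial sums can average along a spanning tree with $2(n-1)$ messages. The attraction of the pairwise rule is that it needs no auxiliary variable, preserves the average in every slot, and never amplifies an error in the Euclidean norm.

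We consider the rule of \cite{LTN} with planned links and weights, and make three contributions. First, for $d\geq2$ and any spanning tree, we construct a schedule that reaches the exact average in $O(\sum_e\sqrt{s_e})$ updates, where $s_e$ is the number of agents on the smaller side of link $e$. Second, we prove lower bounds for all state-independent schedules. They show that this construction has the optimal order on every tree, whereas commuting weights need $\Omega(\sum_e s_e)$ updates there. Third, we show that a suitable spanning tree is within a factor $O(\sqrt{\log n})$ of optimal on every connected graph. We are not aware of an earlier polynomial separation between matrix and scalar weights under this rule. Our schedules are computed centrally, and their absolute constants are large and have not been optimized.

The saving has a simple source. A scalar update never moves a value outside the range of the data, so each use of a link carries a bounded amount. A matrix weighted update is limited only by conservation of the sum and by the Euclidean norm. It can, for example, replace two orthogonal states $u,v$ by $u+v,0$. The squared norms of $s$ states of unit size can thus be collected on a few agents, which then carry an amount of order $\sqrt{s}$ at once.

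This square root is the one in Grover's search \cite{Grover}, whose relation to elastic collisions was observed by Brown \cite{Brown}. Recursive search on graphs appears in \cite{AA}. Our lower bound adapts the hybrid argument of \cite{BBBV}, with a multiscale test function in the spirit of \cite{AKT}. Our choice of spanning tree uses the random sampling idea of \cite{GKR}. The main new step is a recursion that removes the disagreement at all scales while spending only a constant number of exchanges per agent, on average, before routing.

Section~\ref{sec:prel} states the problem. Section~\ref{sec:upper} constructs the schedule, and Section~\ref{sec:lower} gives the lower bounds. General graphs are treated in Section~\ref{sec:general} and examples in Section~\ref{sec:examples}. Section~\ref{sec:conclusion} concludes.

\section{Preliminaries and problem formulation}\label{sec:prel}

\subsection{Matrix weighted updates}

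Let $\mathcal G=(V,E)$ be a connected undirected graph on $n\geq2$ agents, with graph distance $\dist$. Agent $i$ has a state $x_i\in\mathbb R^d$. An \emph{update} on the link $e=\{i,j\}$ with weight $\mathbf A$ is
\begin{equation}\label{rule}
x_i^+=x_i-\mathbf A(x_i-x_j),\qquad x_j^+=x_j-\mathbf A(x_j-x_i),
\end{equation}
and leaves the other states unchanged. This is the leaderless rule of \cite{LTN} with a common step size absorbed into the weight.

\begin{assume}\label{weights}
Every weight is real symmetric and satisfies $0\preceq\mathbf A\preceq\mathbf I_d$.
\end{assume}

Assumption~\ref{weights} is in force throughout. It is the closure of the condition $\|\mathbf A\|<1$ used in \cite{LTN} for second-moment convergence; see Remark~\ref{strict}. Let $b_e=b_{ij}\in\mathbb R^n$ have entries $1$ at $i$, $-1$ at $j$ and $0$ elsewhere. On the stacked state, \eqref{rule} acts by
\[
W=\mathbf I_{nd}-b_eb_e^\top\otimes\mathbf A.
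\]
It preserves $x_i+x_j$ and multiplies $x_i-x_j$ by $\mathbf I_d-2\mathbf A$. Hence $\|W\|\leq1$. The weight $\mathbf A=\mathbf I_d$ swaps the two states.

We write $\mathbf J=\frac1n\one_n\one_n^\top\otimes\mathbf I_d$ and $\mathbf P_m=\mathbf I_m-\frac1m\one_m\one_m^\top$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_*$ is the sum of the singular values. The letter $C$ denotes an absolute constant that may change from line to line. In particular, it does not depend on $n$, $d$ or $\mathcal G$.

\subsection{Schedules}

A \emph{schedule} is a finite sequence of links and weights, chosen independently of the initial states. It may be random, with finite expected length. We denote its product by $\Pi=W_K\cdots W_1$, the expected number of uses of link $e$ by $N_e$, and the expected length by $N=\sum_eN_e$.

\begin{define}
A schedule is \emph{exact} if $\Pi=\mathbf J$ for every outcome. For $0\leq\epsilon<1$, it is \emph{$\epsilon$-accurate} if $\|{\rm E}[\Pi]-\mathbf J\|\leq\epsilon$.
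\end{define}

Our constructions are exact, while most of our lower bounds need only $\epsilon$-accuracy. They therefore also apply to the $\epsilon$-consensus time of \cite{LTN} for $\epsilon<1/2$. Indeed, if for every initial state the relative disagreement exceeds $\epsilon$ with probability at most $\epsilon$, then the schedule is $2\epsilon$-accurate.

\textbf{Problem 1.} \emph{Determine the least length $K_d(\mathcal G)$ of a deterministic exact schedule on $\mathcal G$ in dimension $d$.}

We use one result from controllability theory.

\begin{lemma}\label{lie}
\emph{\cite{DA}} If $X_1,\ldots,X_r$ generate the Lie algebra of a compact connected Lie group, then every element of the group is a product of a uniformly bounded number of factors $\exp(tX_k)$, $t\in\mathbb R$.
\end{lemma}

\section{Exact matrix weighted consensus on a spanning tree}\label{sec:upper}

Until Section~\ref{sec:routing}, we take $d=2$, label the agents $0,\ldots,n-1$, and let any two agents update together.

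\subsection{Gates and transfers}

Identify $\mathbb R^2$ with $\mathbb C$. For $|z|\leq1$, the map $\zeta\mapsto z\bar\zeta$ is real symmetric with eigenvalues $\pm|z|$. It therefore equals $\mathbf I_2-2\mathbf A$ for a weight satisfying Assumption~\ref{weights}. Applying first $\zeta\mapsto\bar\zeta$ and then $\zeta\mapsto z\bar\zeta$ multiplies $x_i-x_j$ by $z$. Thus two updates implement the complex linear \emph{gate}
\[
G_{ij}(z)=\mathbf I_n-\tfrac12(1-z)b_{ij}b_{ij}^\top,\qquad |z|\leq1.
\]
Every gate fixes $\one_n$. To show that a sequence of gates averages all complex data, it suffices to show that it sends every real vector with zero sum to zero.

We accordingly regard the values of the agents as real linear forms on a space of possible inputs. A group of $m$ agents holding the forms $x_1,\ldots,x_m$ has \emph{load} and \emph{energy}
\[
\sigma=\sum_{i=1}^m x_i,\qquad Q=\sum_{i=1}^m x_i^2 .
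\]
We call $(\sigma,Q)$ its \emph{status}. The energy is a quadratic form, and $Q\succeq Q'$ means that the inequality holds for every input.

\begin{define}
A pair $(\sigma,Q)$ is \emph{admissible} for $m$ agents if $Q-\sigma^2/m$ is positive semidefinite and has rank at most $m-1$.
\end{define}

\begin{lemma}\label{transfer}
Consider disjoint groups containing $m$ agents in total. Prescribe an admissible status for each group, such that the total load is unchanged and the total energy does not increase. Then these statuses can be reached by at most $c(m)$ gates among the $m$ agents, where $c(m)$ depends only on $m$.
\end{lemma}
\emph{Proof:} See Appendix A.

An application of Lemma~\ref{transfer} is called a \emph{transfer}. Every transfer below involves at most $65$ agents, and so takes a bounded number of gates. The gates depend on the linear forms and not on their values. Note that the status $(m\mu,m\mu^2)$ forces all $m$ agents to hold $\mu$.

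\subsection{Averaging with few long-range gates}

The \emph{span} of $G_{ij}(z)$ is $|i-j|$. For a sequence of gates, put
\[
\Gamma(s)=\sum_{\text{gates}}\min\{s,\text{span}\},\qquad s\geq1 .
\]
In particular, $\Gamma(1)$ is the number of gates. We first merge two sets of agents that each agree internally. This case already shows where the square root comes from.

\begin{lemma}\label{merge}
Split $m$ consecutive agents into two intervals. There is a sequence of gates among them that averages every input constant on each interval, and satisfies $\Gamma(s)\leq Cm\sqrt s$ for all $s\geq1$.
\end{lemma}
\emph{Proof:} After subtracting the average, the input is a multiple of a known vector $w$ with zero sum. We normalize $w$ to equal $1$ on the first interval and a negative constant on the second. Loads and energies can then be treated as real numbers.

We list the agents one at a time, reading each interval from left to right and starting with the positive one. Let $\sigma$ and $Q$ be the sum and the sum of squares of the entries listed so far. We stay in the current interval as long as it has a next entry whose inclusion preserves
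\begin{equation}\label{invariant}
\sigma^2\leq Q.
\end{equation}
Otherwise we switch intervals.

At a switch, $\sigma$ is nonzero and has the sign of the interval being left. If the next entry $w_i$ would violate \eqref{invariant}, this follows from $2\sigma w_i>Q-\sigma^2\geq0$. If the interval is exhausted, it follows because the unlisted entries sum to $-\sigma$. In both cases the other interval has an entry left, and including it preserves \eqref{invariant}. So all agents are listed.

A run in the positive interval starts with $\sigma\leq0$. Suppose that it has length $\ell$, does not exhaust the interval, and brings the number of listed positive entries to $k$. At its end, $(\sigma+1)^2>Q+1>k$ and $0<\sigma\leq\ell$. Hence $2\ell\geq\ell+1>\sqrt k$, and
\[
\sqrt k-\sqrt{k-\ell}\geq\frac{\ell}{2\sqrt k}>\frac14 .
\]
There are therefore $O(\sqrt m)$ switches.

Now move along the list, keeping the accumulated status $(\sigma,Q)$ on the last two agents visited. A transfer among these two and the next agent sets the oldest of the three to zero and gives the new accumulated status to the other two. This status is admissible by \eqref{invariant}. At the end $\sigma=0$, and a last transfer sets both remaining values to zero. There are at most $m$ transfers, and all but $O(\sqrt m)$ of them involve consecutive labels. Thus $\Gamma(s)\leq C(m+\sqrt m\min\{s,m\})\leq Cm\sqrt s$. \hfill$\blacksquare$

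Merging intervals recursively would visit every agent at each of $\log n$ scales. The next lemma avoids this loss. It first treats one quarter of the agents without dissipating their energy, and then uses that energy to move the remaining load at all scales together.

\begin{lemma}\label{multilevel}
If $n=5\cdot4^q$ for an integer $q\geq0$, there is a sequence of gates that averages every input and satisfies $\Gamma(s)\leq Cn\sqrt s$ for all $s\geq1$.
\end{lemma}
\emph{Proof:} See Appendix B.

\begin{lemma}\label{alln}
The conclusion of Lemma~\ref{multilevel} holds for every $n$.
\end{lemma}
\emph{Proof:} Write $n=r+5\sum_qc_q4^q$ with $0\leq r\leq4$ and $0\leq c_q\leq3$. Split the labels into $r$ singletons and $c_q$ intervals of length $5\cdot4^q$, in order of increasing length. Average each interval by Lemma~\ref{multilevel}. Then merge them from left to right by Lemma~\ref{merge}. Each merged interval is at most four times as long as the interval just added, so the lengths of the merged intervals sum to at most $4n$. \hfill$\blacksquare$

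\subsection{Routing on a tree}\label{sec:routing}

For a link $e$ of a tree $\mathcal T$, let $s_e$ be the number of vertices in the smaller component of $\mathcal T-e$.

\begin{theorem}\label{upper}
Let $d\geq2$ and let $\mathcal T$ be a spanning tree of $\mathcal G$. There is a random exact schedule on $\mathcal T$ with $N_e\leq C\sqrt{s_e}$ for every link $e$ of $\mathcal T$. In particular,
\[
K_d(\mathcal G)\leq C\sum_{e\in\mathcal T}\sqrt{s_e}.
\]
\end{theorem}
\emph{Proof:} Let $d=2$. Number the vertices in depth-first preorder, and add a common uniformly random shift modulo $n$ to all the numbers. Run the gates of Lemma~\ref{alln} with these labels. To implement a gate, swap the state of one endpoint along the tree path until it is next to the other endpoint, apply the two updates, and undo the swaps. This uses each link of the path twice and restores all intermediate states. The schedule is exact for every shift.

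Both components of $\mathcal T-e$ are cyclic intervals of labels. Therefore at most $2\min\{s_e,|i-j|\}$ of the $n$ shifts put the labels $i$ and $j$ on opposite sides of $e$. It follows that
\[
N_e\leq\frac4n\,\Gamma(s_e)\leq C\sqrt{s_e}.
\]
For even $d$, use block diagonal weights to run the same schedule on each pair of coordinates. For odd $d$, run it on the first $d-1$ coordinates and then on the last two, padding the weights with zeros. Finally, some shift gives a length no greater than the expected length. \hfill$\blacksquare$

\begin{remark}\label{strict}
Suppose that each weight of an exact schedule of length $K$ is changed by at most $\eta$ in norm, within Assumption~\ref{weights}. Since all factors have norm at most one, $\|\Pi-\mathbf J\|\leq2\eta K$. Replacing $\mathbf A$ by $(1-2\eta)\mathbf A+\eta\mathbf I_d$ with $\eta=\epsilon/(2K)$ therefore gives any accuracy $\epsilon\in(0,1)$ in the same number of updates, using positive definite weights of norm less than one.
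\end{remark}

\section{Lower bounds on the number of updates}\label{sec:lower}

\subsection{Arbitrary matrix weights}

\begin{lemma}\label{hybrid}
Let $\Phi$ be a real matrix with rows $\phi_i^\top$, $i\in V$. In any dimension $d$, every $\epsilon$-accurate schedule satisfies
\[
(1-\epsilon)\|\mathbf P_n\Phi\|_*\leq\sqrt2\sum_{e=\{i,j\}\in E}N_e\|\phi_i-\phi_j\|.
\]
\end{lemma}
\emph{Proof:} Fix a unit vector $g\in\mathbb R^d$. If slot $k$ uses link $\{i,j\}$ and weight $\mathbf A$, then
\[
(\mathbf I-W_k)(\Phi\otimes g)=(b_{ij}\otimes\mathbf Ag)(\phi_i-\phi_j)^\top .
\]
The norm $\|\cdot\|_*$ of this matrix is at most $\sqrt2\|\phi_i-\phi_j\|$. We also have
\[
\mathbf I-\Pi=\sum_{k=1}^KW_K\cdots W_{k+1}(\mathbf I-W_k),
\]
and each $W_k$ is a contraction. By convexity, the right-hand side of the lemma is thus an upper bound on $\|(\mathbf I-{\rm E}[\Pi])(\Phi\otimes g)\|_*$. On the other hand, with $Z=\mathbf P_n\Phi\otimes g$,
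\[
(\mathbf I-{\rm E}[\Pi])(\Phi\otimes g)=Z-({\rm E}[\Pi]-\mathbf J)Z,
\]
whose norm is at least $(1-\epsilon)\|Z\|_*=(1-\epsilon)\|\mathbf P_n\Phi\|_*$. \hfill$\blacksquare$

Let $\nu_y(r)$ be the number of vertices within distance $r$ of $y$, and let $r_y$ be the least $r$ with $\nu_y(r)>n/2$. Define
\begin{equation}\label{volume}
\mathcal V(\mathcal G)=\sum_{y\in V}\ \sum_{r=0}^{r_y-1}\frac1{\sqrt{\nu_y(r)}} .
\end{equation}
For $S\subset V$, let $N(S)$ be the sum of $N_e$ over the links joining $S$ to its complement.

\begin{theorem}\label{lower}
In any dimension $d$, every $\epsilon$-accurate schedule satisfies:
\begin{enumerate}
\item $N(S)\geq\frac12(1-\epsilon)\sqrt{|S|}$ whenever $|S|\leq n/2$;
\item $N\geq\frac12(1-\epsilon)(n-1)$;
\item $N\geq(1-\epsilon)\mathcal V(\mathcal G)/(10\sqrt{1+\ln n})$.
\end{enumerate}
\end{theorem}
\emph{Proof:} For 1), apply Lemma~\ref{hybrid} to the indicator vector $\one_S$, for which $\|\mathbf P_n\one_S\|^2\geq|S|/2$. For 2), take $\Phi=\mathbf I_n$. For 3), take
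\[
\Phi_{xy}=\sum_{r=\dist(x,y)}^{r_y-1}\nu_y(2r+1)^{-1/2},
\]
where an empty sum is zero.

Fix a link $\{i,j\}$ and let $\rho_y$ be the distance from $y$ to its nearer endpoint. Then $|\Phi_{iy}-\Phi_{jy}|^2\leq1/\nu_y(2\rho_y+1)$. Order the vertices by increasing $\rho_y$. If $y$ is the $k$th vertex, the first $k$ vertices all lie within distance $2\rho_y+1$ of $y$. Hence
\[
\|\phi_i-\phi_j\|^2\leq\sum_{k=1}^n\frac1k\leq1+\ln n .
\]
Column $y$ of $\Phi$ is nonnegative, is largest on the diagonal, and has at most $n/2$ nonzero entries. Since $\nu_y$ is nondecreasing,
\[
\|\mathbf P_n\Phi\|_*\geq\tr(\mathbf P_n\Phi)\geq\frac12\sum_y\Phi_{yy}
\geq\frac14\sum_y\sum_{r=1}^{r_y-1}\nu_y(r)^{-1/2}=\frac{\mathcal V(\mathcal G)-n}4 .
\]
Lemma~\ref{hybrid} gives $(1-\epsilon)(\mathcal V(\mathcal G)-n)\leq4N\sqrt{2(1+\ln n)}$, and 2) gives $(1-\epsilon)n\leq4N$. Adding these proves 3). \hfill$\blacksquare$

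\subsection{Restricted weights and schedules}

The schedule of Theorem~\ref{upper} uses noncommuting weights, a planned order, and weights of norm one. The next theorem bounds what can be done without each of these features.

\begin{theorem}\label{restricted}
Consider an $\epsilon$-accurate schedule. Let $v\in\mathbb R^n$ have zero sum and satisfy $|v_i-v_j|\leq1$ on every link.
\begin{enumerate}
\item If all weights that can occur commute, then $N(S)\geq\frac12(1-\epsilon)|S|$ whenever $|S|\leq n/2$. If the schedule is also exact, then $N\geq\frac n2\log_2n$.
\item If the length is fixed and the link--weight pairs are i.i.d., then $N\geq(1-\epsilon)\|v\|^2$.
\item If all weights satisfy $\mathbf A\preceq(1-\eta)\mathbf I_d$ with $\eta>0$, then $N\geq2\eta(1-\epsilon)^2\|v\|^2$.
\end{enumerate}
\end{theorem}
\emph{Proof:} See Appendix C.

Parts 1) and 2) are versions of familiar scalar bounds \cite{Boyd,Ko}, included for comparison.

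\section{Matrix weighted consensus on general graphs}\label{sec:general}

It remains to choose the tree in Theorem~\ref{upper}.

\begin{lemma}\label{tree}
Every connected graph has a spanning tree $\mathcal T$ with $\sum_{e\in\mathcal T}\sqrt{s_e}\leq C\mathcal V(\mathcal G)$.
\end{lemma}
\emph{Proof:} See Appendix D.

\begin{theorem}\label{main}
Let $d\geq2$. For every tree $\mathcal T$,
\[
\frac12\sum_e\sqrt{s_e}\ \leq\ K_d(\mathcal T)\ \leq\ C\sum_e\sqrt{s_e}.
\]
For every connected graph $\mathcal G$,
\[
\max\left\{\frac{n-1}2,\ \frac{\mathcal V(\mathcal G)}{10\sqrt{1+\ln n}}\right\}\ \leq\ K_d(\mathcal G)\ \leq\ C\,\mathcal V(\mathcal G).
\]
The lower bounds, multiplied by $1-\epsilon$, also hold for the expected length of every $\epsilon$-accurate schedule.
\end{theorem}
\emph{Proof:} The upper bounds follow from Theorem~\ref{upper} and Lemma~\ref{tree}. The lower bounds follow from Theorem~\ref{lower}, where on a tree we apply part 1) to each link and sum. \hfill$\blacksquare$

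\begin{remark}
The position estimation error in the formation controller of \cite[Sec.~VI]{LTN} obeys \eqref{rule}. If its links and weights are scheduled as above, all position estimates become exact, up to a common translation, after $O(\mathcal V(\mathcal G))$ updates.
\end{remark}

\section{Examples}\label{sec:examples}

\subsection{Grids}

Consider a grid of fixed dimension $D$ and side $L$, so that $n=L^D$. Here $r_y=\Theta(L)$, and $\nu_y(r)=\Theta((r+1)^D)$ for $r<r_y$. Thus $\mathcal V$ has order $n^{3/2}$ for $D=1$, order $n\log n$ for $D=2$, and order $n$ for $D\geq3$. For $D=1$ the graph is a tree, and $\sum_e\sqrt{s_e}=\Theta(n^{3/2})$.

For commuting weights, sum part 1) of Theorem~\ref{restricted} over the $L-1$ disjoint cuts perpendicular to the first axis. For fixed $\epsilon$, this gives $N=\Omega(nL)$. For i.i.d.\ updates, let $v$ be the centered first coordinate, so that $\|v\|^2=n(L^2-1)/12$. Part 2) gives $N=\Omega(nL^2)$. By part 3), the same bound holds if the norms of the weights stay a fixed distance below one. Table~\ref{table} collects the results.

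\begin{table}[ht]
\centering
\caption{Number of updates on grids. The bounds hold for exact averaging and for every fixed accuracy $\epsilon<1$.}\label{table}
\begin{tabular}{lccc}
\hline
Graph & I.i.d.\ updates & Scheduled, commuting weights & Scheduled, $d\geq2$ (optimum)\\
\hline
Path & $\Omega(n^3)$ & $\Omega(n^2)$ & $\Theta(n^{3/2})$\\
Square grid & $\Omega(n^2)$ & $\Omega(n^{3/2})$ & $\Omega(n\sqrt{\log n})$, $O(n\log n)$\\
Cubic grid & $\Omega(n^{5/3})$ & $\Omega(n^{4/3})$ & $\Theta(n)$\\
\hline
\end{tabular}
\end{table}

\subsection{Graphs with faster than quadratic growth}

Suppose that $\nu_y(r)\geq c\,r^{2+\beta}$ for all $y$ and all $r<r_y$, where $c,\beta>0$ are fixed. The inner sums in \eqref{volume} are then bounded in terms of $c$ and $\beta$. Hence $K_d(\mathcal G)=\Theta(n)$ for $d\geq2$. This covers complete graphs and bounded-degree expanders. On these graphs the rule \eqref{rule} matches the order of unrestricted aggregation along a tree, while exact averaging with commuting weights needs at least $\frac n2\log_2n$ updates.

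\section{Conclusion}\label{sec:conclusion}

When links and weights can be scheduled, two state coordinates suffice to reduce the expected number of uses of a tree link to the square root of the number of agents on its smaller side. No higher dimension improves this order. The optimal number of updates is determined up to a constant factor on all trees and on graphs with faster than quadratic growth, and up to $O(\sqrt{\log n})$ on all connected graphs. We have not closed this last gap, which is already present on the square grid. It also remains open whether a similar saving can be obtained without central planning, or when the null spaces of the weights are prescribed, as they are in bearing-based localization.

\appendices

\section{Proof of Lemma~\ref{transfer}}

1) \emph{An admissible status can be realized.} For a group of $k$ agents, write $Q-\sigma^2/k=\sum_{l=1}^{k-1}f_l^2$ with linear forms $f_l$. Let $h_1,\ldots,h_{k-1}$ be an orthonormal basis of $\one_k^\perp$. The vector of forms $(\sigma/k)\one_k+\sum_lf_lh_l$ has status $(\sigma,Q)$.

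2) \emph{A contraction maps the old values to the new ones.} Write the old and new values of the $m$ agents as $X\theta$ and $Y\theta$, where $\theta$ is the input. The loads agree and the energy does not increase, so
\[
\one_m^\top Y=\one_m^\top X,\qquad \|\mathbf P_mY\theta\|\leq\|\mathbf P_mX\theta\|\quad\text{for all }\theta.
\]
Thus $\mathbf P_mX\theta\mapsto\mathbf P_mY\theta$ is a well-defined linear contraction on a subspace of $\one_m^\perp$. Extend it by zero on the orthogonal complement of that subspace in $\one_m^\perp$, and let it fix $\one_m$. The resulting matrix $M$ satisfies $MX=Y$.

3) \emph{The contraction is a product of boundedly many gates.} Let $\mathcal H$ be the zero-sum subspace of $\mathbb C^m$. We have $G_{jk}(e^{{\rm i}t})=\exp({\rm i}t\,b_{jk}b_{jk}^\top/2)$. The matrices $b_{jk}b_{jk}^\top$ span all real symmetric matrices with zero row sums, that is, all real symmetric operators on $\mathcal H$. Commutators of real symmetric operators span the real skew-symmetric ones. Hence the matrices ${\rm i}\,b_{jk}b_{jk}^\top$ generate the Lie algebra of the unitary group of $\mathcal H$. By Lemma~\ref{lie}, every unitary operator on $\mathcal H$ is a product of a number of gates bounded in terms of $m$.

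By the singular value decomposition, $M|_{\mathcal H}$ is a product of a unitary operator and $m-1$ operators $\mathbf I-(1-t)hh^*$, with $\|h\|=1$ and $0\leq t\leq1$. Each of the latter is unitarily conjugate on $\mathcal H$ to a gate $G_{jk}(t)$. All gates fix $\one_m$, so the same product equals $M$ on $\mathbb C^m$. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{multilevel}}

Call a group of five agents a \emph{site}. We prove the following claim by induction on $q$.

\medskip
\noindent\textbf{Claim.} \emph{Consider $4^q$ disjoint sites in a given order. Suppose that all agents of site $i$ hold the form $\delta_i$, where $\sum_i\delta_i=0$. Then transfers among these agents bring every site $i$ to status $(0,5\delta_i^2)$.}
\medskip

The claim gives an averaging sequence. On an input with zero sum, split the agents into consecutive sites and average each site by one transfer. Apply the claim, and then reduce each site to $(0,0)$ by one more transfer. We count the gates in part 6).

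For $q=0$, the only form $\delta_i$ is zero and there is nothing to do. Let $q\geq1$.

1) \emph{Recursion on one quarter of the agents.} Divide the sites into \emph{families} of four consecutive sites. For a family $F$ with forms $\delta_1,\ldots,\delta_4$, put
\[
\mu_F=\tfrac14(\delta_1+\cdots+\delta_4),\qquad Q_F=5(\delta_1^2+\cdots+\delta_4^2)\succeq20\mu_F^2 .
\]
The family has status $(20\mu_F,Q_F)$, and $\sum_F\mu_F=0$. Call its first site the \emph{head} and its other $15$ agents the \emph{body}. All the statuses
\begin{equation}\label{body}
(k\mu_F,\ Q_F-c\mu_F^2),\qquad 0\leq k\leq15,\quad 0\leq c\leq5,
\end{equation}
are admissible for the body, because $c+k^2/15\leq20$ and only four linear forms are involved.

By one transfer, give the head status $(5\mu_F,5\mu_F^2)$ and the body status $(15\mu_F,Q_F-5\mu_F^2)$. Every agent of the head now holds $\mu_F$. Apply the induction hypothesis to the $4^{q-1}$ heads, which brings each to $(0,5\mu_F^2)$. Then pass the energy of each head to its body. Every head now has status $(0,0)$, and every body has status $(15\mu_F,Q_F)$.

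2) \emph{Blocks and stations.} Number the families from zero. For $0\leq j\leq q-1$, a \emph{block of height $j$} consists of $4^j$ consecutive families, starting at a multiple of $4^j$. Put
\[
u_B=2^{-j}\sum_{F\in B}\mu_F .
\]
The top block has $u_B=0$. A block $B$ of height $j\geq1$ has four children of height $j-1$, whose forms we denote by $u_1,\ldots,u_4$. Then $u_B=\frac12(u_1+u_2+u_3+u_4)$. Define
\[
a_B=\tfrac12(u_1+u_2-u_3-u_4),\qquad H_B=\sum_{k=1}^4u_k^2-u_B^2,\qquad R_B=u_B^2+2H_B .
\]
We have
\begin{equation}\label{identities}
u_1+u_2=u_B+a_B,\quad u_3+u_4=u_B-a_B,\quad R_B=\sum_{k=1}^4u_k^2+H_B,\quad H_B\succeq a_B^2 .
\end{equation}
The last relation holds because the coefficient vectors of $u_B$ and $a_B$ are orthonormal.

Each block is assigned a group of its own agents, called its \emph{station}. At height zero, the station is the body of the family. At height $j\geq1$, it is the head of the first family of the second child. The index of that family has its lowest nonzero base-four digit in position $j-1$. Distinct blocks therefore have disjoint stations.

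3) \emph{Charging the stations.} Take the blocks of positive height in order of increasing height. For each such block $B$, the station of its $k$th child passes energy $2u_k^2$, and no load, to the station of $B$, for $k=1,\ldots,4$. The station of $B$ then has status $(0,2u_B^2+2H_B)$, and later passes $2u_B^2$ to its own parent. At the top nothing has to be passed on, since $u_B=0$.

Afterwards, every station of positive height has status $(0,2H_B)$, and every body has status $(15\mu_F,Q_F-2\mu_F^2)$. The statuses used here are admissible: for bodies by \eqref{body}, and for the other stations because the load is zero and the energy is positive semidefinite of rank at most four.

4) \emph{Removing the load.} We define a recursive procedure, a \emph{call} to a block $B$. At the start of the call, the parent station lends energy $u_B^2$ to the station of $B$. At the end, the station of $B$ returns this energy together with load $u_B$. For the top block both amounts vanish, so it can be called without a parent.

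At height zero $u_B=\mu_F$, and the body simply gives up part of its load:
\[
(k\mu_F,Q_F-2\mu_F^2)\to(k\mu_F,Q_F-\mu_F^2)\to((k-1)\mu_F,Q_F-2\mu_F^2).
\]
By \eqref{body}, this can be done $15$ times.

At positive height, an odd-numbered call to $B$ calls children $1$ and $2$, and an even-numbered call calls children $3$ and $4$. The two children receive their loans in one transfer, carry out their own calls, and repay in one transfer. By \eqref{identities}, the station of $B$ passes through the statuses
\begin{align*}
\text{odd: }&(0,2H_B)\to(0,R_B)\to(0,R_B-u_1^2-u_2^2)\to(u_1+u_2,R_B)\to(a_B,2H_B),\\
\text{even: }&(a_B,2H_B)\to(a_B,R_B)\to(a_B,R_B-u_3^2-u_4^2)\to(u_B,R_B)\to(0,2H_B).
\end{align*}
In each line, the first and last arrows are transfers with the parent, and the middle two are transfers with the children. Each of these transfers preserves total load and total energy.

Every displayed status is admissible for five agents. Indeed, every displayed energy dominates $H_B\succeq a_B^2$, and $R_B$ dominates both $u_B^2$ and $(u_1+u_2)^2/2$. So $Q-\sigma^2/5\succeq0$ in every case. Its rank is at most four, since it depends only on $u_1,\ldots,u_4$.

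Call the top block $15\cdot2^{q-1}$ times. Each child is called half as often as its parent, so every block of height $j$ is called $15\cdot2^j$ times. Each body is called $15$ times and ends with zero load. Each other station is called an even number of times and returns to $(0,2H_B)$.

5) \emph{Returning the energy.} Reverse the energy movements of part 3), from the top down. Every head returns to $(0,0)$, and every body has status $(0,Q_F)$. One transfer within each family now gives its four sites the statuses $(0,5\delta_k^2)$. This proves the claim.

6) \emph{Counting the gates.} The largest transfer involves one head and four bodies, that is, $65$ agents. At recursion depth $t$, the sites in use are the original sites whose index is divisible by $4^t$. Put $h=t+j+1$. At this depth there are $4^{q-h}$ blocks of height $j$, each lying within $5\cdot4^h$ consecutive labels.

Attribute to a block of positive height the transfers between its station and those of its children. Attribute to a block of height zero the transfers within its family in parts 1) and 5). A block of height $j$ then accounts for $O(2^j)$ transfers, all among its own agents. For a given $h$, the number of gates is therefore at most
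\[
C\,4^{q-h}\sum_{j<h}2^j\leq Cn2^{-h},
\]
and each has span at most $5\cdot4^h$. The initial and final transfers within sites obey the same bounds with $h=0$. Hence
\[
\Gamma(s)\leq Cn\sum_{h\geq0}2^{-h}\min\{s,5\cdot4^h\}\leq Cn\sqrt s ,
\]
because the terms decrease geometrically on both sides of $5\cdot4^h=s$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{restricted}}

1) Commuting symmetric weights have a common eigenvector. Along it, \eqref{rule} is a scalar update with weight in $[0,1]$, so we may assume $d=1$. Start from $\one_S$. All values remain in $[0,1]$, so an update across the cut raises the sum outside $S$ by at most one. Other updates leave that sum unchanged. Since $\mathbf P_n\one_{V\setminus S}=-\mathbf P_n\one_S$,
\[
N(S)\geq\one_{V\setminus S}^\top{\rm E}[\Pi]\one_S\geq(1-\epsilon)\frac{|S|(n-|S|)}n\geq\frac{(1-\epsilon)|S|}2 .
\]
The rows of each partial product are probability vectors. An update replaces two rows by complementary mixtures of them. The entropy of a mixture of two distributions exceeds the corresponding mixture of their entropies by at most one bit. So the sum of the row entropies grows by at most two bits per update. In an exact schedule it grows from $0$ to $n\log_2n$.

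2) Let $x(0)=v\otimes g$ with $\|g\|=1$. We may assume $\|v\|>1$, since $N\geq1$. The symmetric matrix $\overline W={\rm E}[W_k]$ commutes with $\mathbf J$, and $x(0)^\top\overline Wx(0)\geq\|v\|^2-1$. It thus has an eigenvalue at least $1-\|v\|^{-2}$ on the null space of $\mathbf J$. As ${\rm E}[\Pi]=\overline W^N$, we get $\epsilon\geq(1-\|v\|^{-2})^N\geq1-N\|v\|^{-2}$.

3) Let $L_k=\mathbf I-W_k$ and $x(k)=W_kx(k-1)$, with the same $x(0)$. The assumption gives $L_k^2\preceq2(1-\eta)L_k$, so
\[
\|x(k-1)\|^2-\|x(k)\|^2\geq2\eta\,x(k-1)^\top L_kx(k-1).
\]
Also $x(0)^\top L_kx(0)\leq1$. The Cauchy--Schwarz inequality yields
\[
x(0)^\top(x(0)-x(K))=\sum_{k=1}^Kx(0)^\top L_kx(k-1)\leq\sqrt K\,\frac{\|v\|}{\sqrt{2\eta}} .
\]
The expectation of the left-hand side is at least $(1-\epsilon)\|v\|^2$, and ${\rm E}\sqrt K\leq\sqrt N$. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{tree}}

Choose a vertex $o$ minimizing $\sum_y\dist(y,o)$. Consider flows $f$ that send one unit from every other vertex to $o$, with cost $\sum_e\sqrt{|f_e|}$.

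1) \emph{A flow can be replaced by a tree.} If the support of $f$ contains a cycle, add $t$ times a circulation around it. On the maximal interval around $t=0$ on which no $f_e$ changes sign, the cost is concave and nonnegative. It is therefore minimized at a finite endpoint, where one link leaves the support. Repeating this gives a flow of no greater cost supported on a forest. Every vertex must be connected to $o$, so the forest is a spanning tree. On it, $|f_e|$ is the number of vertices separated from $o$ by $e$, which is at least $s_e$. It thus suffices to find a flow of cost at most $C\mathcal V(\mathcal G)$.

2) \emph{A random flow.} Let $S_0=V$. For $j\geq1$, let $S_j$ contain $o$ and each other vertex with probability $16^{-j}$, all choices being independent. Almost surely $S_j=\{o\}$ for all large $j$. In stage $j\geq0$, each $c\in S_j$ sends all the $m_j(c)$ units that it holds along one shortest path to a nearest vertex of $S_{j+1}$. Since the square root is subadditive and $\sqrt m\leq4^j+4^{-j}m$, the cost is at most
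\begin{equation}\label{cost}
\sum_{j\geq0}\sum_{c\in S_j}\big(4^j+4^{-j}m_j(c)\big)\dist(c,S_{j+1}).
\end{equation}
Put $D_j=\sum_y{\rm E}[\dist(y,S_j)]$. By independence, the terms with $4^j$ in \eqref{cost} have total expectation $\sum_j4^{-j}D_{j+1}$.

For the other terms, let $\ell_j(y)$ be the distance traveled in stage $j$ by the unit that started at $y$. The triangle inequality gives $\ell_j(y)\leq\sum_{i<j}\ell_i(y)+\dist(y,S_{j+1})$. Multiplying by $4^{-j}$ and summing, we obtain
\[
\sum_j4^{-j}\ell_j(y)\leq\frac13\sum_j4^{-j}\ell_j(y)+\sum_j4^{-j}\dist(y,S_{j+1}).
\]
These terms therefore contribute at most $\frac32\sum_j4^{-j}D_{j+1}$ in expectation. The expected cost is at most $10\sum_{j\geq1}4^{-j}D_j$.

3) \emph{Comparison with $\mathcal V(\mathcal G)$.} We have
\[
D_j\leq\sum_y\sum_{r<\dist(y,o)}\exp\big(-16^{-j}\nu_y(r)\big).
\]
For $\nu\geq1$, the bound $te^{-t^2}\leq\min\{t,1/t\}$ with $t=4^{-j}\sqrt\nu$ gives $\sum_j4^{-j}\exp(-16^{-j}\nu)\leq C\nu^{-1/2}$. Separating the radii $r<r_y$ from the others, the expected cost is at most
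\[
C\Big(\mathcal V(\mathcal G)+\sqrt{2/n}\,\sum_y\dist(y,o)\Big).
\]
Two balls that each contain more than $n/2$ vertices intersect, so $\dist(y,z)\leq r_y+r_z$. By the choice of $o$,
\[
\sum_y\dist(y,o)\leq\frac1n\sum_{y,z}\dist(y,z)\leq2\sum_yr_y\leq2\sqrt{n/2}\;\mathcal V(\mathcal G).
\]
The expected cost is thus at most $C\mathcal V(\mathcal G)$, and some outcome achieves this bound. \hfill$\blacksquare$

\end{document}
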